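# Non-Reversible Langevin Dynamics on a Manifold of Minimizers: A Parity Law for Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-reversible Langevin dynamics multiplies the gradient of the objective by $I+J$, where $J$ is a constant anti-symmetric matrix. We ask how much this can shorten the relaxation time at large inverse temperature $\beta$ when the minimizers form a closed manifold of dimension $k$. The answer depends on the parity of $k$. A closed curve in an even-dimensional space admits the speed-up $1+\|J\|^2$. On a generic manifold of even dimension the speed-up is at most $C(1+\|J\|^2/\beta)$ for all $J$ simultaneously, so in the low-temperature limit no matrix gains more than a constant factor. The threshold $\|J\|\asymp\sqrt\beta$ is exact for generic objectives of even codimension at least four. On a generic manifold of odd dimension $k\ge3$ the speed-up is $O(\|J\|^2/\log^2\|J\|)$, and this order is attained on an open set of manifolds. The obstruction in even dimension is a slowly varying Pfaffian, which Stokes' theorem prevents from being constant.

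## 1 Introduction

Consider the problem of minimizing a non-convex function $F:\mathbb R^d\to\mathbb R$. The non-reversible stochastic gradient Langevin dynamics (NSGLD) studied by Hu, Wang, Gao, Gürbüzbalaban and Zhu [HWG+20] discretizes the diffusion

$$dX(t)=-A_J\nabla F(X(t))\,dt+\sqrt{2\beta^{-1}}\,dB(t),\qquad A_J=I+J,\quad J^\top=-J. \tag{1.1}$$

Its stationary law $\pi\propto e^{-\beta F}dx$ does not depend on $J$. The purpose of $J$ is to reach $\pi$ sooner.

Hu et al. compare $J\neq0$ with $J=0$ for Morse objectives. Their complexity bound improves when the relevant saddle has a stable direction more than four times as stiff as its unstable one. In the Eyring–Kramers formula that they use, the gain in the spectral gap tends to $1+\|J\|^2$ as this ratio grows. Their two-dimensional test function is a tilted circular trough. These observations suggest that $J$ works best in a narrow valley, where it turns the steep transverse gradient into motion along the floor.

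In this paper, we ask whether the gain survives when the floor has more than one dimension. We take the floor to be flat, so that the minimizers form a $k$-dimensional manifold $M$, which we call the *valley*. Such manifolds are a common model for over-parametrized losses [LWA21]. The *speed-up* is the relaxation time of (1.1) with $J=0$ divided by the relaxation time with $J$.

**Contributions.**

(1) For an open dense class of valleys we bound the speed-up uniformly over all $J$ and all large $\beta$ (Theorem 2). Each bound is sharp in the sense shown below.

| Dimension $k$ | Upper bound | Sharpness |
|---|---|---|
| $1$ | $C(1+\lVert J\rVert^2)$ | attained as $\beta\to\infty$ on every curve, for even $d$ (Corollary 1) |
| even | $C(1+\lVert J\rVert^2/\beta)$ | the threshold $\sqrt\beta$ is generically exact when $d-k\ge4$ is even (Theorem 4) |
| odd, $\ge3$ | $C(1+\lVert J\rVert^2)/\log^2(2+\lVert J\rVert)$ | attained as $\beta\to\infty$ on an open set of valleys (Theorem 3) |

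(2) On the technical side, we construct slow observables that depend on $J$ only through a normalized exterior power of the symplectic form $\langle J^{-1}\cdot,\cdot\rangle$. This makes the bounds uniform even when the singular values of $J$ have very different sizes. We also show that the relaxation time and the spectral gap of (1.1), suitably scaled, converge to those of a diffusion on $M$ (Theorem 1).

(3) We give an explicit objective on $\mathbb R^4$ and two matrices with the same singular values $\tau$. One has limiting speed-up $1+\tau^2$, and the other has limiting speed-up at most $4$.

**Related Literature.** Adding $J$ never decreases the spectral gap [HHS05]. The best $J$ is known for quadratic objectives [LNP13], and the effect of a fixed $J$ at low temperature is known for Morse objectives [LM20, LS22]. Recently, [ADW26] showed in a two-dimensional quadratic model that tuning $J$ to a stiff penalty gives an unbounded acceleration, and [ZMSZ26] optimized $J$ while controlling the discretization error.

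Diffusions forced onto a manifold by a strong drift were studied in [Kat91]. For reversible dynamics near a continuum of minimizers, see [GHS25, Lar26]. The closest work is that of Sharma and Zhang [SZ21], following [Zha20]. Motivated by a stiff version of (1.1), they designed a sampler on a submanifold whose generator is the operator (3.1) below. They proved that its Poincaré constant and asymptotic variance are no worse than for $J=0$. We take the form of this operator from them. To our knowledge, the largest possible gain and its dependence on $k$ have not been studied.

Several of our tools are borrowed. Conserved quantities are known to obstruct acceleration by a large drift [CKRZ08, FHPS10], and the proof of Lemma 3(a) follows [CKRZ08]. The passage from exponential mixing to a squared logarithm is familiar from enhanced dissipation [FI19, CDE20]. The projection in Lemma 4 is the one behind the Dirac bracket [Dir50]. Averaged Hamiltonian motion near a symplectic manifold of minima appears in [GK02]. Our use of Stokes' theorem is the classical proof that $\mathbb R^d$ has no closed symplectic submanifold of positive dimension.

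## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 1.** The function $F\ge0$ is $C^\infty$ and has a bounded Hessian. It is dissipative: $\langle x,\nabla F(x)\rangle\ge c|x|^2-C$ for some $c,C>0$.

**Assumption 2.** The set $M=\{F=0\}$ is a compact, connected, oriented submanifold without boundary, of dimension $1\le k<d$. For $y\in M$, the kernel of $H_y=\nabla^2F(y)$ is the tangent space $T_y$.

**Assumption 3.** At every critical point outside $M$, the Hessian of $F$ has a negative eigenvalue.

Write $n=d-k$ and $N_y=T_y^\perp$, and let $P_T,P_N$ be the orthogonal projections onto $T_y,N_y$. As $\beta\to\infty$, the measure $\pi$ converges to the probability measure

$$d\mu(y)\propto\det(H_y|_{N_y})^{-1/2}\,d\mathrm{vol}_M(y).$$

We also regard $\mu$ as a volume form, and write $\operatorname{div}_\mu$ for the corresponding divergence.

Let $\mathcal L_J$ be the generator of (1.1). As in [HWG+20], let $\lambda_J<0$ be the supremum of the real parts of its non-zero spectrum in $L^2(\pi)$. Let $L^2_0(\pi)$ be the space of functions of mean zero. The relaxation time (see [EL26] for background) and the speed-up are

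$$t_{\rm rel}(\beta,J)=\inf\big\{t:\|e^{t\mathcal L_J}\|_{L^2_0(\pi)\to L^2_0(\pi)}\le e^{-1}\big\},\qquad S_\beta(J)=\frac{t_{\rm rel}(\beta,0)}{t_{\rm rel}(\beta,J)}.$$

We have $t_{\rm rel}(\beta,0)=1/|\lambda_0|$ and $S_\beta(J)\ge1$. The analysis of [HWG+20] starts from a bound $\sqrt{C_J}\,e^{\lambda_Jt}$ on the same operator norm. Such a bound implies $t_{\rm rel}\le(1+\frac12\log C_J)/|\lambda_J|$. A lower bound on $t_{\rm rel}$ therefore limits the gap and the prefactor jointly.

We call $M$ **full** if no non-zero $k$-form with constant coefficients on $\mathbb R^d$ restricts to zero on $M$. The same then holds for forms of lower degree, since any non-zero one can be wedged with a constant form to give a non-zero $k$-form. A curve is full exactly when it lies in no affine hyperplane. Full embeddings are open and dense in the $C^\infty$ topology (Lemma 10).

## 3 Main Results

The proofs of the theorems are given in Appendix A.

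### 3.1 Convergence to a Diffusion on the Valley

The matrix $A_J^{-1}$ has a positive definite symmetric part. We can therefore define

$$A_J^M(y)=\big(P_TA_J^{-1}|_{T_y}\big)^{-1},\qquad \mathcal L_J^M\phi=\operatorname{div}_\mu\big((A_J^M)^\top\nabla\phi\big). \tag{3.1}$$

Let $t_M(J)$ be the relaxation time of $\mathcal L^M_J$ in $L^2(\mu)$.

**Theorem 1.** *Fix $J$. As $\beta\to\infty$, we have $t_{\rm rel}(\beta,J)/\beta\to t_M(J)\in(0,\infty)$, and $\beta|\lambda_J|$ converges to the spectral gap of $\mathcal L_J^M$. In particular, $S_\beta(J)\to S_\infty(J):=t_M(0)/t_M(J)$.*

Let $J_0$ be anti-symmetric with $J_0^2=-I$. Then $A_{\tau J_0}^{-1}=(I-\tau J_0)/(1+\tau^2)$. If also $P_TJ_0P_T=0$ on $M$, then $\mathcal L^M_{\tau J_0}=(1+\tau^2)\mathcal L^M_0$. This gives the following.

**Corollary 1** (Curves and isotropic valleys). *Suppose that $J_0^2=-I$ and $J_0T_y\perp T_y$ for all $y\in M$. Then*

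$$S_\infty(\tau J_0)=\lim_{\beta\to\infty}\lambda_{\tau J_0}/\lambda_0=1+\tau^2 .$$

*If $k=1$, the orthogonality condition is automatic.*

### 3.2 Performance Bounds for All Anti-Symmetric Matrices

Our main result shows that Corollary 1 is exceptional as soon as $k\ge2$. Let $s_{\min}(J)$ be the smallest singular value of $J$.

**Theorem 2.** *Suppose that $M$ is full. There are constants $C,\beta_0$, depending only on $F$, such that the following hold for all $\beta\ge\beta_0$ and all anti-symmetric $J$.*

*(i) For every $k$, we have $S_\beta(J)\le C\min\{1+s_{\min}(J)^2,\ \beta\}$.*

*(ii) If $k$ is even, then*

$$S_\beta(J)\le C\Big(1+\frac{\|J\|^2}{\beta}\Big).$$

*(iii) If $k\ge3$ is odd, then*

$$S_\beta(J)\le C\,\frac{1+\|J\|^2}{\log^2(2+\|J\|)} .$$

*Moreover, let $M$ be any valley of even dimension, full or not. For Lebesgue-almost every $J_0$, the bound (ii) holds for all $J\in\mathbb RJ_0$, with $C,\beta_0$ depending also on $J_0$.*

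The last statement applies almost surely to the Gaussian random matrices used in the experiments of [HWG+20]. If $d$ is odd, then $s_{\min}(J)=0$ and (i) already bounds the speed-up by a constant. The interesting case is even $d$.

### 3.3 Sharpness of the Bounds

**Theorem 3** (Odd dimension). *For every odd $k\ge3$ there are an even $d$, a matrix $J_0$, and a non-empty $C^\infty$-open set of full $k$-dimensional valleys in $\mathbb R^d$ with the following property. For every objective whose valley is in this set, there are $c,C>0$ such that*

$$c\,\frac{\tau^2}{\log^2\tau}\le S_\infty(\tau J_0)\le C\,\frac{\tau^2}{\log^2\tau},\qquad\tau\ge2 .$$

**Corollary 2** (Parity law). *If $k$ is even, then $\sup_JS_\infty(J)<\infty$ on an open dense set of valleys, for every $d$. If $k$ is odd, then $\sup_JS_\infty(J)=\infty$ on a non-empty open set of valleys, for suitable $d$.*

To state the result in even dimension, we perturb the transverse Hessian. Let $p$ be the nearest-point projection onto $M$, and let $\chi$ be the cutoff around $M$ fixed in Appendix A.1. For a polynomial $D$ of degree at most $k$ on $\mathbb R^d$, with values in the symmetric matrices, put

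$$F_D(x)=F(x)+\tfrac12\chi(x)\big\langle D(p(x))(x-p(x)),\,x-p(x)\big\rangle .$$

On the support of $\chi$, both $\sqrt F$ and $|\nabla F|$ are comparable to $|x-p(x)|$. Hence, for $D$ in a small ball $\mathcal D$ around $0$, the function $F_D$ satisfies Assumptions 1–3 with the same valley.

**Theorem 4** (Even dimension). *Let $k$ and $d$ be even, with $d-k\ge4$. For Lebesgue-almost every pair $(J_0,D)$ with $D\in\mathcal D$, the objective $F_D$ has the following property. For any positive numbers $\tau_\beta$, as $\beta\to\infty$,*

$$S_\beta(\tau_\beta J_0)\to\infty\quad\Longleftrightarrow\quad\tau_\beta/\sqrt\beta\to\infty .$$

### 3.4 Discussion: Even vs Odd Dimension

We explain the results informally. An invertible $J$ defines the symplectic form

$$\omega(a,b)=\langle J^{-1}a,b\rangle. \tag{3.2}$$

For large $J$, formula (3.1) enhances diffusion along the kernel of $\omega|_{T_y}$. An anti-symmetric form on an odd-dimensional space always has a kernel. For a curve, the kernel is the whole tangent space. For odd $k\ge3$ it is typically a line field, and the process can use the enhancement only if these lines spread over $M$. Smooth flows separate points at most exponentially fast, which costs the squared logarithm.

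For even $k$ there is typically no kernel outside a hypersurface. The matrix still produces a large drift along $M$, but this drift conserves the function $h$ defined by $\omega^{k/2}|_M=h\mu$. By Jacobi's identity for complementary minors,

$$h(y)^2\propto\det\big(P_NJH_y|_{N_y}\big).$$

Thus $|h|$ is proportional to the product of the frequencies at which $\dot x=J\nabla F(x)$ oscillates across the valley. By Stokes' theorem, $h$ has mean zero, so it is non-constant unless it vanishes identically. The process must cross the level sets of $h$, and the drift does not help it to do so.

Thermal fluctuations of the transverse oscillators add a random velocity of order $\|J\|/\beta$. The resulting diffusivity $\|J\|^2/\beta^2$ overtakes the original diffusivity $1/\beta$ at $\|J\|\asymp\sqrt\beta$.

Our results concern the diffusion (1.1) and do not count the cost of discretizing it. We do not track how the constants depend on $d$. The bounds in Theorem 2 are for the relaxation time, and we do not claim them for $\lambda_J$ alone. Theorem 4 identifies the threshold but not the growth rate above it, and it leaves the case $d-k=2$ open.

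## 4 Examples

**A two-dimensional example.** Remove the linear tilt from the test function of [HWG+20] and smooth it near $|x|=\frac12$. The result is a radial function $f$ on $\mathbb R^2$ that equals $\frac12(|x|-1)^2$ near the unit circle and outside it. Its only other critical point is a non-degenerate maximum at $0$. By Corollary 1, $S_\infty(J)=1+\|J\|^2$ for every $J$.

**Two copies of the same example.** Let $F(x)=f(x_1,x_2)+f(x_3,x_4)$. The valley is the torus $(\cos s,\sin s,\cos t,\sin t)$, the measure $\mu$ is uniform, and $\mathcal L^M_0$ has gap $1$. We compare two matrices with $J_0^2=-I$, specified by their forms (3.2).

For $\omega=dx_1\wedge dx_2+dx_3\wedge dx_4$, Corollary 1 gives $S_\infty(\tau J_0)=1+\tau^2$.

For $\omega=dx_1\wedge dx_3+dx_2\wedge dx_4$, we have $\omega|_M=\cos w\,ds\wedge dt$, where $w=s-t$. The operator $\mathcal L^M_{\tau J_0}$ preserves functions of $w$. It acts on them as the symmetric operator

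$$2\,\partial_w\Big(\frac{1+\tau^2}{1+\tau^2\cos^2w}\,\partial_w\Big).$$

Since $(1+\tau^2)\cos^2w\le1+\tau^2\cos^2w$, the Rayleigh quotient of $\sin w$ is at most $4$. Hence both $S_\infty(\tau J_0)$ and $\lim_\beta\lambda_{\tau J_0}/\lambda_0$ are at most $4$, for every $\tau$.

The quadratic gain of the first matrix is fragile. There are compactly supported diffeomorphisms $\Phi$, arbitrarily close to the identity, for which $\Phi(M)$ is full. For the objective $F\circ\Phi^{-1}$, Theorem 2 gives $\sup_JS_\infty(J)<\infty$.

## References

[ADW26] P. Ali, W. Dong, X. Wang. Penalized nonreversible Langevin for constrained sampling. arXiv:2609.25381.

[CDE20] M. Coti Zelati, M. G. Delgadino, T. M. Elgindi. On the relation between enhanced dissipation timescales and mixing rates. *Comm. Pure Appl. Math.* 73, 2020.

[CKRZ08] P. Constantin, A. Kiselev, L. Ryzhik, A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.* 168, 2008.

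[Dir50] P. A. M. Dirac. Generalized Hamiltonian dynamics. *Canad. J. Math.* 2, 1950.

[EL26] A. Eberle, F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801.

[FHPS10] B. Franke, C.-R. Hwang, H.-M. Pai, S.-J. Sheu. The behavior of the spectral gap under growing drift. *Trans. Amer. Math. Soc.* 362, 2010.

[FI19] Y. Feng, G. Iyer. Dissipation enhancement by mixing. *Nonlinearity* 32, 2019.

[GHS25] Y. Gong, N. He, Z. Shen. Poincaré inequality for local log-Polyak–Łojasiewicz measures: non-asymptotic analysis in low-temperature regime. arXiv:2501.00429.

[GK02] V. L. Ginzburg, E. Kerman. Periodic orbits of Hamiltonian flows near symplectic extrema. *Pacific J. Math.* 206, 2002.

[HHS05] C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu. Accelerating diffusions. *Ann. Appl. Probab.* 15, 2005.

[HWG+20] Y. Hu, X. Wang, X. Gao, M. Gürbüzbalaban, L. Zhu. Non-convex optimization via non-reversible stochastic gradient Langevin dynamics. arXiv:2004.02823.

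[Kat91] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.

[Lar26] M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.

[Liv04] C. Liverani. On contact Anosov flows. *Ann. of Math.* 159, 2004.

[LM20] D. Le Peutrec, L. Michel. Sharp spectral asymptotics for non-reversible metastable diffusion processes. *Probab. Math. Phys.* 1, 2020.

[LNP13] T. Lelièvre, F. Nier, G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* 152, 2013.

[LS22] J. Lee, I. Seo. Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring–Kramers formula. *Probab. Theory Related Fields* 182, 2022.

[LWA21] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

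[Mil65] J. Milnor. *Lectures on the h-Cobordism Theorem.* Princeton University Press, 1965.

[SZ21] U. Sharma, W. Zhang. Non-reversible sampling schemes on submanifolds. *SIAM J. Numer. Anal.* 59, 2021.

[Wei21] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.* 64, 2021.

[Zha20] W. Zhang. Ergodic SDEs on submanifolds and related numerical sampling schemes. *ESAIM Math. Model. Numer. Anal.* 54, 2020.

[ZMSZ26] Q. J. Zhu, Y. Marzouk, K. Spiliopoulos, B. Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324.

## A Proofs of Theorems 1–4

### A.1 Technical Lemmas

We first fix notation and state seven lemmas, which are proved in Appendix B. Constants $c,C$ are independent of $\beta$. They are also independent of $J$, except where a matrix has been fixed. We write $\|\cdot\|_\pi$ and $\|\cdot\|_\mu$ for the $L^2$ norms and $\iota_v$ for contraction with $v$. Vector fields act on functions as derivations.

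The operator $-\beta\mathcal L_J$ is associated with the closed form

$$\mathcal E(v,u)=\int\langle\nabla v,A_J\nabla u\rangle\,d\pi,\qquad v,u\in H^1(\pi),$$

extended bilinearly to complex functions. It satisfies

$$\operatorname{Re}\mathcal E(v,\bar v)=\|\nabla v\|_\pi^2,\qquad|\operatorname{Im}\mathcal E(v,\bar v)|\le\|J\|\,\|\nabla v\|_\pi^2. \tag{A.1}$$

Likewise, $-\mathcal L^M_J$ has the form $\mathcal E_M(\phi,\psi)=\int\langle\nabla\phi,A^M_J\nabla\psi\rangle\,d\mu$. For $a\in T_y$, the vector $b=A_J^{-1}A_J^Ma$ satisfies

$$P_Tb=a,\qquad A_Jb\in T_y,\qquad\langle a,A^M_Ja\rangle=\langle b,A_Jb\rangle=|b|^2\ge|a|^2. \tag{A.2}$$

For complex $a$ we similarly have $\langle a,A^M_J\bar a\rangle=\langle b,A_J\bar b\rangle$. So both forms have numerical range in the sector $\Sigma=\{\zeta:\operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le\|J\|\operatorname{Re}\zeta\}$.

**Coordinates near the valley.** For $x$ near $M$, let $y=p(x)$. Taylor's formula gives $F(x)=\frac12\langle Q(x)(x-y),x-y\rangle$. Here $Q(x)$ is a smooth positive definite operator on $N_y$ with $Q(y)=H_y|_{N_y}$. Put $\xi=Q(x)^{1/2}(x-y)\in N_y$. On a small tube $U=\{|\xi|<r_0\}$, the pair $(y,\xi)$ gives coordinates in which

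$$F=\tfrac12|\xi|^2,\qquad dx\propto\theta(y,\xi)\,d\xi\,d\mu(y),\qquad\theta(y,0)=1,$$

with $\theta$ smooth and positive on $\overline U$. Fix $\chi\in C_c^\infty(U)$ depending only on $|\xi|$ and equal to $1$ near $M$.

Outside $U$ we have $F\ge c(1+|x|^2)$, so that region contributes exponentially little to every moment of $\pi$. Inside $U$, the law of $\sqrt\beta\,\xi$ given $y$ converges to a standard Gaussian, with all moments and uniformly in $y$. Freezing $\xi$ at $0$ gives, for $g\in C_c^1(U)$ and $\beta\ge1$,

$$|\pi(g)-\mu(g)|\le C\beta^{-1/2}\|g\|_{C^1},\qquad\|g\|_\pi\le C\|g\|_\mu+C\beta^{-1/2}\|g\|_{C^1}. \tag{A.3}$$

The density $m_\beta$ of $p_*(\pi|_U)$ with respect to $\mu$ tends to $1$ uniformly. The map

$$I_\beta\phi=\mathbf 1_U\,(m_\beta^{-1/2}\phi)\circ p$$

is an isometry from $L^2(\mu)$ into $L^2(\pi)$. Its adjoint is $m_\beta^{1/2}$ times the conditional expectation given $y$.

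For smooth $\phi:M\to\mathbb R$ and $b:M\to\mathbb R^d$ with $P_Tb=\nabla\phi$, define

$$\operatorname{ext}(\phi,b)(x)=\chi(x)\big[\phi(y)+\langle b(y),x-y\rangle\big].$$

On $M$, this function equals $\phi$ and has gradient $b$. Its $C^2$ norm is at most $C(\|\phi\|_{C^2}+\|b\|_{C^2})$.

The first two lemmas are used for Theorem 1.

**Lemma 1** (Lifting). *Every smooth tangent field $Z$ on $M$ extends to a field $\tilde Z\in C_c^\infty(U;\mathbb R^d)$ with $\|\tilde Z\|_{C^1}\le C\|Z\|_{C^1}$ such that, for all $\beta$ and all $v\in H^1(\pi)$,*

$$\int\langle\nabla v,\tilde Z\rangle\,d\pi=-\int v\,\chi\,\theta^{-1}(\operatorname{div}_\mu Z)\circ p\;d\pi .$$

**Lemma 2** (Compactness). *Suppose that $\|v_\beta\|_{H^1(\pi)}$ is bounded along a sequence $\beta\to\infty$. Then there is $\phi\in H^1(M)$ such that $\|v_\beta-I_\beta\phi\|_\pi\to0$ along a subsequence.*

For Theorem 2 we need three more.

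**Lemma 3** (Slow observables).

*(a) Let $u\in H^1(\pi)$ be real, with $\operatorname{Var}_\pi u\ge c_0>0$. Suppose that $|\mathcal E(v,u)|\le a_1\|\nabla v\|_\pi+a_0\|v\|_\pi$ for all $v$. Then $\beta/t_{\rm rel}(\beta,J)\le C(a_1^2+a_0)$, where $C$ depends only on $c_0$.*

*(b) Let $\phi$ be a smooth function on $M$ with $\operatorname{Var}_\mu\phi=1$. Let $b_1,b_2:M\to\mathbb R^d$ be smooth, with $P_T(b_1+b_2)=\nabla\phi$ and with $Z=Jb_1$ tangent to $M$. Let $\Lambda\ge1$ bound the $C^2$ norms of $\phi,b_1,b_2$. If $\beta\ge C\Lambda^4$, then*

$$\frac{\beta}{t_{\rm rel}(\beta,J)}\le C\Big[\Lambda^2\Big(1+\frac{\|J\|^2}\beta\Big)+\|J\|^2\|b_2\|_\mu^2+\|\operatorname{div}_\mu Z\|_\infty\Big].$$

**Lemma 4** (Symplectic projection). *Let $J$ be invertible, let $\omega$ be as in (3.2), and let $\Theta$ be a non-zero multiple of $\omega^r$. Let $W\subset\mathbb R^d$ be a subspace of dimension $2r$ with $\Theta|_W\ne0$. Define $\Pi:\mathbb R^d\to W$ by*

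$$(\iota_{\Pi v}\Theta)|_W=(\iota_v\Theta)|_W .$$

*Then $\Pi$ is the projection onto $W$ along $W^\omega=\{v:\omega(v,W)=0\}$, and the range of $J\Pi^\top$ is $W$.*

**Lemma 5** (Almost invariant functions). *Let $k\ge2$. Let $\mathcal Y$ be the unit sphere of a finite-dimensional normed space of smooth $\mu$-divergence-free fields on $M$. There is $C$ such that, for all $Y\in\mathcal Y$ and $K\ge1$, some $\phi\in C^\infty(M)$ satisfies*

$$\operatorname{Var}_\mu\phi=1,\qquad\|\phi\|_{C^3}\le e^{CK},\qquad\operatorname{supp}\phi\subset\{|Y|\ge e^{-CK}\},\qquad\|\hat Y\phi\|_\mu\le C/K,$$

*where $\hat Y=Y/|Y|$.*

The last two lemmas are used for Theorem 4. Let $k,d$ be even, let $J_0$ be invertible, and let $\omega$ be its form. Since $T_y^\omega=J_0N_y$, the form $\omega|_{T_y}$ is non-degenerate exactly when $P_NJ_0|_{N_y}$ is invertible. Near such a point, a function $f$ on $M$ has a Hamiltonian field $Z_f$, defined by $\iota_{Z_f}\omega|_M=df$.

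At such a point, the non-zero eigenvalues of $J_0H_y$ are those of $P_NJ_0H_y|_{N_y}$. This operator is invertible and is skew-adjoint for the inner product given by $H_y$. Its eigenvalues are therefore $\pm i\nu_j(y)$, with *frequencies* $0<\nu_1\le\dots\le\nu_{n/2}$. We call $y$ **regular** if:

- (R1) the form $\omega|_{T_y}$ is non-degenerate;
- (R2) the frequencies are distinct, and $\nu_i+\nu_j\ne\nu_l$ for all $i,j,l$;
- (R3) the fields $Z_{\nu_j}$ and their iterated Lie brackets span $T_y$.

Regularity is an open condition.

**Lemma 6** (Fluctuations of one oscillator). *Let $V=J_0\nabla F$. Every regular point has a neighbourhood $O\subset M$ with the following property. For each $j$ and each real $\psi\in C_c^\infty(O)$, there are real functions $u_\beta\in C_c^\infty(U)$ such that, as $\beta\to\infty$,*

$$\|u_\beta\|_\pi+\beta^{-1/2}\|\nabla u_\beta\|_\pi+\beta\|Vu_\beta\|_\pi=O(1),\qquad\|I_\beta^*u_\beta\|_\mu\to0,$$

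*and, for every $\phi\in H^1(M)$,*

$$\int(I_\beta\phi)\,\beta Vu_\beta\,d\pi\to-\int\frac{\psi}{\nu_j}\,Z_{\nu_j}\phi\,d\mu .$$

**Lemma 7** (Regularity is generic). *Let $n\ge4$. For almost every $(J_0,D)$ with $D\in\mathcal D$, almost every point of $M$ is regular for $F_D$.*

### A.2 Proof of Theorem 1

We use Tartar's method of corrected test functions. Fix $\zeta\notin\Sigma$. We claim that

$$\big\|(-\beta\mathcal L_J-\zeta)^{-1}-I_\beta(-\mathcal L_J^M-\zeta)^{-1}I_\beta^*\big\|\to0. \tag{A.4}$$

Take any sequence $\beta\to\infty$ and any $f_\beta$ with $\|f_\beta\|_\pi\le1$. Put $v_\beta=(-\beta\mathcal L_J-\zeta)^{-1}f_\beta$. The resolvent has norm at most $1/\operatorname{dist}(\zeta,\Sigma)$, so $v_\beta$ is bounded in $H^1(\pi)$ by (A.1). By Lemma 2, along a subsequence, $\|v_\beta-I_\beta\phi\|_\pi\to0$ and $I_\beta^*f_\beta$ converges weakly to some $f$.

Let $\psi\in C^\infty(M)$ be real, and put $Z=A_J^M\nabla\psi$ and $u=\operatorname{ext}(\psi,A_J^{-1}Z)$. The field $A_J\nabla u-\tilde Z$ vanishes on $M$. By (A.3) and Lemma 1,

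$$\mathcal E(v_\beta,u)=\int\langle\nabla v_\beta,\tilde Z\rangle\,d\pi+o(1)\to-\int\phi\operatorname{div}_\mu Z\,d\mu=\mathcal E_M(\phi,\psi).$$

Also $\|u-I_\beta\psi\|_\pi\to0$. Passing to the limit in $\mathcal E(v_\beta,u)-\zeta\pi(v_\beta u)=\pi(f_\beta u)$ gives $\phi=(-\mathcal L^M_J-\zeta)^{-1}f$. This resolvent is compact, so it maps $I_\beta^*f_\beta$ to a sequence converging strongly to $\phi$. This proves (A.4).

Now integrate the resolvents against $e^{-t\zeta}$ over the boundary of a wider sector with vertex $-1$. Dominated convergence, together with $\|I_\beta1-1\|_\pi\to0$, gives

$$\big\|(e^{t\beta\mathcal L_J}-\pi)-I_\beta(e^{t\mathcal L^M_J}-\mu)I_\beta^*\big\|\to0,\qquad t>0. \tag{A.5}$$

Here $\pi$ and $\mu$ denote the projections onto constants.

Thus the non-increasing functions $t\mapsto\|e^{t\beta\mathcal L_J}-\pi\|$ converge pointwise to $\mathcal N(t)=\|e^{t\mathcal L^M_J}-\mu\|$. We have $\mathcal N(0+)=1$. By (A.2) and the Poincaré inequality on $M$, we also have $\mathcal N(t+s)\le e^{-cs}\mathcal N(t)$. So $t_M(J)\in(0,\infty)$, and $\mathcal N$ is strictly above $e^{-1}$ before $t_M(J)$ and strictly below it afterwards. It follows that $t_{\rm rel}(\beta,J)/\beta\to t_M(J)$.

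Finally, use $I_\beta$ to identify $L^2(\pi)$ with $L^2(\mu)\oplus\ell^2$. Then (A.5) is norm convergence to a compact operator, so the spectral radii converge. The spectral mapping theorem for analytic semigroups gives the convergence of the gaps. ∎

### A.3 Proof of Theorem 2

By Theorem 1, $t_{\rm rel}(\beta,0)\le C\beta$ for large $\beta$. It therefore suffices to bound $\beta/t_{\rm rel}(\beta,J)$.

**Part (i).** Choose a unit vector $e$ with $|Je|=s_{\min}(J)$, and let $u(x)=\langle e,x\rangle$. By fullness, the covariance matrix of $\mu$ is positive definite. Hence $\operatorname{Var}_\pi u\ge c$ for large $\beta$, uniformly in $e$. Lemma 3(a) applies with $a_1^2=|A_Je|^2=1+s_{\min}(J)^2$ and $a_0=0$.

Next take $u=\beta F$, whose variance tends to $n/2$. The field $J\nabla F$ preserves $\pi$, so $\mathcal E(v,u)=\int\langle\nabla v,\nabla u\rangle\,d\pi$. Lemma 3(a) applies with $a_0=0$ and $a_1^2=\beta^2\pi(|\nabla F|^2)=\beta\,\pi(\Delta F)\le C\beta$.

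In (ii) and (iii) we may now assume that $J$ is invertible, since (i) covers the other case.

**Part (ii).** Let $\Theta=\omega^{k/2}/|\omega^{k/2}|$, a constant $k$-form of unit norm. Define $h\in C^\infty(M)$ by

$$\Theta|_M=h\mu .$$

Fullness gives $h\not\equiv0$. Constant forms are exact, so $\int h\,d\mu=0$. Since $M$ is connected, $h$ has a zero. Therefore $h^2$ is not constant. This argument applies to every constant $k$-form of unit norm, so by compactness

$$\operatorname{Var}_\mu(h^2)\ge c, \tag{A.6}$$

with $c$ independent of $J$.

Define $\Pi'_y:\mathbb R^d\to T_y$ by $\iota_{\Pi'v}\mu=(\iota_v\Theta)|_{T_y}$. Both $h$ and $\Pi'$ are smooth on all of $M$ and linear in $\Theta$. Hence $h^2$ and

$$b_1=2\,\Pi'^\top\nabla h$$

have $C^2$ norms bounded independently of $J$. Since $\Pi'v=hv$ for $v\in T_y$, we have $P_Tb_1=\nabla(h^2)$.

We claim that $Z=Jb_1$ is tangent to $M$ and that $\operatorname{div}_\mu Z=0$.

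On $\{h\ne0\}$ we have $\Pi'=h\Pi$, where $\Pi$ is given by Lemma 4 with $W=T_y$. So $Z$ is tangent there. For tangent $v$,

$$\omega(Z,v)=\langle b_1,v\rangle=d(h^2)(v).$$

Thus $Z$ is the Hamiltonian field of $h^2$ for $\omega|_M$. It preserves $\omega|_M$, and therefore preserves $h\mu$. It also preserves $h^2$, and therefore $h$. Hence it preserves $\mu$.

On the interior of $\{h=0\}$ we have $Z=0$. The union of these two open sets is dense, so the claim follows by continuity.

Divide $h^2$ and $b_1$ by $\operatorname{Var}_\mu(h^2)^{1/2}$. By (A.6), Lemma 3(b) applies with $b_2=0$ and $\Lambda\le C$. This proves (ii).

**Part (iii).** Let $k=2r+1$ and $\Theta=\omega^r/|\omega^r|$. Define a tangent field $Y$ by

$$\iota_Y\mu=\Theta|_M .$$

It is divergence-free because $d\Theta=0$. By fullness, the linear map $\Theta\mapsto Y$ is injective on constant $2r$-forms. For each $K\ge1$, Lemma 5 therefore provides a function $\phi$ with constants independent of $J$.

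Consider a point where $Y\ne0$. There $\omega|_{T_y}$ has rank $2r$, so its kernel is a line. This line lies in the kernel of $\Theta|_{T_y}$, which is $\mathbb RY$. Let $W=T_y\cap Y^\perp$. Then $\Theta|_W=|Y|\,(\iota_{\hat Y}\mu)|_W\neq0$, and Lemma 4 gives a projection $\Pi$. Since $Y\in W^\omega$, the restriction of $\Pi$ to $T_y$ is the orthogonal projection onto $W$. Put

$$b_1=\Pi^\top\nabla\phi,\qquad b_2=(\hat Y\phi)\,\hat Y,$$

extended by zero outside the support of $\phi$. Then $P_T(b_1+b_2)=\nabla\phi$, the field $Z=Jb_1$ is tangent, and $\|b_2\|_\mu\le C/K$.

The vector $w=|Y|\,\Pi v\in W$ is determined by $(\iota_w\iota_{\hat Y}\mu)|_W=(\iota_v\Theta)|_W$. So $|Y|\,\Pi$ is a fixed smooth function of $(y,\hat Y,\Theta)$, and this triple ranges over a compact manifold. On the support of $\phi$ we have $|Y|\ge e^{-CK}$. It follows that $\phi,b_1,b_2$ have $C^2$ norms at most $\Lambda=e^{C'K}$.

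Write $\tau=\|J\|$. For $\beta\ge C\Lambda^4$, Lemma 3(b) gives

$$\frac\beta{t_{\rm rel}(\beta,J)}\le C\Big[\Lambda^2\Big(1+\frac{\tau^2}\beta\Big)+\frac{\tau^2}{K^2}+\Lambda\tau\Big].$$

Suppose that $\tau_0\le\tau\le\beta$, where $\tau_0$ is a large constant. Choose $K=\log\tau/(8C')$, so that $\Lambda=\tau^{1/8}$. The condition on $\beta$ then holds, and the right side is at most $C\tau^{5/4}+C\tau^2/\log^2\tau$. If $\tau\le\tau_0$ or $\tau\ge\beta$, then (i) gives the bound $C(1+\tau)$. This proves (iii).

**Valleys that need not be full.** Let $k$ be even, and fix $y_0\in M$.

If $d$ is even, then for almost every $J_0$ both $J_0$ and $P_NJ_0|_{N_{y_0}}$ are invertible. Hence $h(y_0)\ne0$. Up to sign, $\Theta$ is the same for all non-zero multiples of $J_0$. So (A.6) holds on this line, and the proof of (ii) applies.

If $d$ is odd, the kernel of a standard Gaussian anti-symmetric matrix is almost surely a line. By rotation invariance, this line is uniformly distributed. So almost every $J_0$ has a null vector $e$ that is not orthogonal to $T_{y_0}$. Then $\operatorname{Var}_\mu\langle e,\cdot\rangle>0$, and the proof of (i) gives a constant bound on $\mathbb RJ_0$. ∎

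### A.4 Proof of Theorem 3

Take a closed connected hyperbolic manifold of dimension $(k+1)/2$. By Nash's theorem, it embeds isometrically in $\mathbb R^{d/2}$ for some even $d$. Let $M_0\subset\mathbb R^d$ be its unit tangent bundle, with points written as $(q,v)$. Let $\alpha=\langle v,dq\rangle$, and let $J_0$ be the matrix whose form (3.2) is $d\alpha$. Then $J_0^2=-I$.

The form $\alpha|_{M_0}$ is a contact form. Its Reeb flow is the geodesic flow, which is Anosov. Both properties persist under $C^\infty$-small perturbations of the embedding. By Lemma 10, there is therefore a non-empty open set of full valleys $M$ on which $\alpha|_M$ is contact and has an Anosov Reeb flow. Fix an objective with such a valley. The upper bound follows from Theorem 2(iii).

Let $R$ be the Reeb field and $g_t$ its flow. Since $\iota_Rd\alpha|_M=0$, we have $J_0R\perp T_y$. For $J=\tau J_0$ and $a,b$ as in (A.2),

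$$0=\langle J_0R,\,b+\tau J_0b\rangle=\langle J_0R,b\rangle+\tau\langle R,a\rangle .$$

Hence $|b|\ge c\tau|\langle R,a\rangle|$, and

$$\mathcal E_M(\phi,\phi)\ge c\big(\|\nabla\phi\|^2+\tau^2\|R\phi\|^2\big). \tag{A.7}$$

In (A.7) and the rest of this proof, norms and means refer to the normalized contact volume. This measure is invariant under $g_t$ and comparable to $\mu$.

Let $\phi$ be real, with mean zero and norm one. Put $\phi_\tau=e^{\Delta/\tau^2}\phi$, where $\Delta$ is the Laplacian weighted by the contact volume. The spectral theorem and the embedding $H^k\subset C^1$, valid for $k\ge3$, give

$$\|\phi-\phi_\tau\|\le\|\nabla\phi\|/\tau,\qquad\|\phi_\tau\|_{C^1}\le C\tau^k .$$

Applying Lemma 9 to $\phi_\tau$, we obtain

$$1=\tfrac12\|\phi\circ g_t-\phi\|^2+\langle\phi,\phi\circ g_t\rangle\le\tfrac12t^2\|R\phi\|^2+\frac2\tau\|\nabla\phi\|+C\tau^{2k}e^{-\gamma t}.$$

Choose $t=C''\log\tau$ so that the last term is at most $\frac12$ for all $\tau\ge2$. Then either $\|R\phi\|^2\ge1/(2t^2)$ or $\|\nabla\phi\|\ge\tau/8$. In both cases (A.7) gives

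$$\mathcal E_M(\phi,\phi)\ge c\,\frac{\tau^2}{\log^2\tau}\operatorname{Var}_\mu\phi .$$

This inequality is invariant under scaling and under adding constants, so it holds for all real $\phi\in H^1(M)$. By Gronwall's inequality, $t_M(\tau J_0)\le C\log^2\tau/\tau^2$. Theorem 1 completes the proof. ∎

### A.5 Proof of Theorem 4

Fix $(J_0,D)$ as in Lemma 7, and rename $F_D$ as $F$. By (R1), $h\not\equiv0$, so the proof of Theorem 2(ii) applies on the line $\mathbb RJ_0$. If $\tau_\beta/\sqrt\beta$ is bounded along a sequence, then so is the speed-up. This proves one implication.

Now suppose that $\tau_\beta/\sqrt\beta\to\infty$, but that $S_\beta(\tau_\beta J_0)$ is bounded along some sequence. Since $t_{\rm rel}(\beta,0)\ge c\beta$, the ratio $\beta/t_{\rm rel}(\beta,\tau_\beta J_0)$ is bounded along that sequence. Apply Lemma 8 on $L^2_0(\pi)$. It gives real numbers $\sigma_\beta$ and functions $v_\beta$, of mean zero and norm one, such that

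$$f_\beta=(-\beta\mathcal L_{\tau_\beta J_0}-i\sigma_\beta)v_\beta$$

is bounded in $L^2(\pi)$. Pairing with $\bar v_\beta$ and using (A.1) gives $\|\nabla v_\beta\|_\pi=O(1)$ and $|\sigma_\beta|=O(\tau_\beta)$. By Lemma 2, we may assume that $\|v_\beta-I_\beta\phi\|_\pi\to0$. The limit $\phi\in H^1(M)$ has mean zero and norm one.

Let $u_\beta$ be as in Lemma 6. Integration by parts gives

$$\int f_\beta u_\beta\,d\pi=\int\langle\nabla v_\beta,\nabla u_\beta\rangle\,d\pi-\tau_\beta\int v_\beta\,\beta Vu_\beta\,d\pi-i\sigma_\beta\int v_\beta u_\beta\,d\pi .$$

Divide by $\tau_\beta$. The left side tends to zero. The first term on the right becomes $O(\sqrt\beta/\tau_\beta)$, which tends to zero. The last term tends to zero because $\sigma_\beta/\tau_\beta$ is bounded and $I_\beta^*u_\beta\to0$. Therefore

$$\int\frac\psi{\nu_j}\,Z_{\nu_j}\phi\,d\mu=0\qquad\text{for all }j\text{ and all }\psi\in C_c^\infty(O).$$

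So $Z_{\nu_j}\phi=0$ near every regular point. The iterated brackets of these smooth fields then annihilate $\phi$ in the sense of distributions. By (R3), $\nabla\phi=0$ almost everywhere on the regular set, which has full measure. Since $\phi\in H^1(M)$ and $M$ is connected, $\phi$ is constant. This contradicts $\mu(\phi)=0$ and $\|\phi\|_\mu=1$. ∎

## B Proofs of the Technical Lemmas in Appendix A.1

### B.1 Proof of Lemma 1

In the coordinates $(y,\xi)$, let $Z^{\rm hor}$ be the horizontal lift of $Z$ for the normal connection. Its flow covers the flow of $Z$ and maps fibres to fibres by linear isometries. Hence it preserves $F$ and $\chi$, and it equals $Z$ on $M$. Its divergence with respect to $d\xi\,d\mu$ is $(\operatorname{div}_\mu Z)\circ p$.

Put $\tilde Z=\chi\theta^{-1}Z^{\rm hor}$. Then $\tilde ZF=0$, and the Euclidean divergence of $\tilde Z$ is $\chi\theta^{-1}(\operatorname{div}_\mu Z)\circ p$. Integration by parts gives the identity. The $C^1$ bound holds because $\tilde Z(x)$ is a fixed smooth matrix applied to $Z(p(x))$. ∎

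### B.2 Proof of Lemma 2

We may assume that $v=v_\beta$ is real. Let $w\in C_c^\infty(\mathbb R^d)$ and let $e$ be a unit vector. Expand the inequalities $\|\nabla w-\frac\beta2w\nabla F\|_\pi^2\ge0$ and $\|\partial_ew-\beta w\,\partial_eF\|^2_\pi\ge0$, and integrate by parts. This gives

$$\|\nabla w\|_\pi^2\ge\int\Big(\frac{\beta^2}4|\nabla F|^2-\frac\beta2\Delta F\Big)w^2\,d\pi,\qquad\|\nabla w\|_\pi^2\ge-\beta\int(\partial_e^2F)\,w^2\,d\pi .$$

By Assumptions 1 and 3, there is a finite smooth partition of unity $(\chi_i)_{i\ge0}$, with bounded gradients, that has two properties. First, $\chi_0$ is supported in $U$. Second, on the support of each other $\chi_i$, either $|\nabla F|\ge c$, or $\partial_e^2F\le-c$ for one fixed $e$. By density, the two inequalities apply to $w=\chi_iv$. For large $\beta$ they give

$$\int_{U^c}v^2\,d\pi\le C\beta^{-1}\|v\|^2_{H^1(\pi)} .$$

On $U$, the measure $\pi$ is uniformly comparable to $\gamma_\beta(d\xi)\,\mu(dy)$. Here $\gamma_\beta$ is the Gaussian of variance $1/\beta$ conditioned on $\{|\xi|<r_0\}$. This ball is convex, so the Poincaré constant of $\gamma_\beta$ is at most $1/\beta$. Hence the average $\phi_\beta(y)=\int v(y,\xi)\,\gamma_\beta(d\xi)$ satisfies

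$$\int_U(v-\phi_\beta\circ p)^2\,d\pi\le C\beta^{-1}\|\nabla v\|_\pi^2 .$$

Horizontal flows preserve $\gamma_\beta$, so $Z\phi_\beta=\int Z^{\rm hor}v\,d\gamma_\beta$ for every tangent field $Z$. Therefore $\phi_\beta$ is bounded in $H^1(M)$. Rellich's theorem and the uniform convergence $m_\beta\to1$ finish the proof. ∎

### B.3 Proof of Lemma 3

(a) We may centre and normalize $u$, which changes $a_0$ and $a_1$ by a factor at most $c_0^{-1/2}$. Let $v_t=e^{t\beta\mathcal L_J}u$. By (A.1), $\int_0^t\|\nabla v_s\|_\pi^2\,ds\le\frac12$. Hence

$$\|v_t\|_\pi\ge\pi(v_tu)=1-\int_0^t\mathcal E(v_s,u)\,ds\ge1-a_1\sqrt{t/2}-a_0t .$$

The right side exceeds $e^{-1}$ for $t\le1/(8a_1^2+8a_0)$.

(b) Let $u=\operatorname{ext}(\phi,b_1+b_2)$. By (A.3), $\operatorname{Var}_\pi u\ge1-C\Lambda^2\beta^{-1/2}\ge\frac12$. By Lemma 1,

$$\mathcal E(v,u)=\int\big\langle\nabla v,\ \nabla u+(J\nabla u-\tilde Z)\big\rangle\,d\pi-\int v\,\chi\,\theta^{-1}(\operatorname{div}_\mu Z)\circ p\;d\pi .$$

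The field $J\nabla u-\tilde Z$ equals $Jb_2$ on $M$, and its $C^1$ norm is at most $C\Lambda\|J\|$. By (A.3), part (a) applies with

$$a_1=C\big(\Lambda+\|J\|\,\|b_2\|_\mu+\Lambda\|J\|\beta^{-1/2}\big),\qquad a_0=C\|\operatorname{div}_\mu Z\|_\infty .\qquad∎$$

### B.4 Proof of Lemma 4

The form $\Theta|_W$ is a volume form on $W$. So $\Pi$ is well defined and is the identity on $W$. Also $\omega|_W$ is non-degenerate, so $\mathbb R^d=W\oplus W^\omega$. If $v\in W^\omega$, then $\iota_v\omega^r=r\,(\iota_v\omega)\wedge\omega^{r-1}$ vanishes on $W$, and hence $\Pi v=0$. Finally, the range of $\Pi^\top$ is $(W^\omega)^\perp=J^{-1}W$. ∎

### B.5 Proof of Lemma 5

The construction is a smooth version of a Rokhlin tower. All constants are uniform over $\mathcal Y$. Let $g_t$ be the flow of $Y$. It preserves $\mu$, and its derivatives up to order three are at most $e^{CK}$ for $|t|\le K$. Put

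$$a_t(y)=\int_0^t|Y(g_sy)|^2\,ds .$$

Then $\mu(a_K)=K\|Y\|_\mu^2\ge2c_0K$ for some $c_0>0$. Hence $a_K\ge c_0K$ on some ball $\mathcal B$ of radius $\varepsilon=e^{-C_1K}$, provided $C_1$ is large.

Choose a smooth $\psi\ge0$ supported in $\mathcal B$, with $\mu(\psi)=1$ and $\|\psi\|_{C^3}\le e^{CK}$. Fix a non-zero $\kappa\in C_c^\infty((0,c_0))$. Define

$$G(y)=\frac1K\int_{\mathbb R}\kappa\Big(\frac{a_t(g_{-t}y)}K\Big)^2\,\psi(g_{-t}y)\,dt .$$

Define $G_1$ in the same way, with $\kappa'$ in place of $\kappa$. Both integrands vanish unless $0<t<K$. In particular, $\|G\|_{C^3}\le e^{CK}$.

Use the invariance of $\mu$ and the bound $0\le\partial_ta_t\le\|Y\|_\infty^2$. They give

$$\mu(G_1)\le\|\kappa'\|_\infty^2,\qquad\mu(G)\ge\|Y\|_\infty^{-2}\int\kappa^2\ge c_1>0 .$$

To differentiate $G(g_sy)$, substitute $t\to t+s$ in the integral. Since $(\partial_ta_t)(g_{-t}y)=|Y(y)|^2$, the Cauchy–Schwarz inequality gives

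$$|YG|\le\frac{2|Y|^2}K\sqrt{G\,G_1} .$$

Now put $\phi_0=\sqrt{G+c_1/4}-\sqrt{c_1}/2$. This function is smooth and has the same support as $G$. It satisfies

$$\|\phi_0\|_{C^3}\le e^{CK},\qquad\|\phi_0\|_\mu\ge\sqrt{c_1}/2,\qquad|\hat Y\phi_0|\le|Y|\sqrt{G_1}/K .$$

The support of $G$ lies in $\bigcup_{0\le t\le K}g_t\mathcal B$. Each of these orbit segments contains a point where $|Y|^2\ge c_0$. By Gronwall's inequality, $|Y|\ge e^{-CK}$ on the whole segment.

The support is also covered by $O(K/\varepsilon)$ images, under the flow, of a ball of radius $C\varepsilon$. Its measure is therefore at most $CK\varepsilon^{k-1}$. Since $k\ge2$, this is at most $\frac12$ when $C_1$ is large. By Cauchy–Schwarz, $\operatorname{Var}_\mu\phi_0\ge\frac12\|\phi_0\|_\mu^2\ge c_1/8$. Normalizing $\phi_0$ gives $\phi$. ∎

### B.6 Proof of Lemma 6

**Normal modes.** On a small neighbourhood $O$ of the regular point, choose smooth left eigenvectors $\ell_j(y)$ with $\ell_jJ_0H_y=i\nu_j\ell_j$. They annihilate $T_y$. The functions $z_j(x)=\ell_j(y)(x-y)$ are complex coordinates on the normal fibres. They satisfy

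$$Vz_j=i\nu_jz_j+O(|z|^2),\qquad V(a\circ p)=O(|z|)\quad\text{for smooth }a. \tag{B.1}$$

The quadratic part of $F$ is invariant under the linearized flow, and the frequencies are distinct. After rescaling the $\ell_j$, we therefore have $F=\sum_l|z_l|^2+O(|z|^3)$. Given $y$, the variables $\sqrt\beta z_l$ converge under $\pi$, with all moments, to independent standard complex Gaussians $\zeta_l$. These satisfy $\mathbb E|\zeta_l|^2=\operatorname{Var}|\zeta_l|^2=1$.

We need one perturbation formula. Suppose that the quadratic part of $F$ at $y$ is changed by $sQ(z)+O(s^2)$. Let $Q_{jj}$ be the coefficient of $|z_j|^2$ in the quadratic form $Q$. Then

$$\frac d{ds}\Big|_{s=0}\log\nu_j=Q_{jj}. \tag{B.2}$$

Indeed, a right eigenvector $e$ satisfies $He=\nu_j(iJ_0^{-1})e$, and both matrices are Hermitian. Differentiating and pairing with $e$ gives $\dot\nu_j/\nu_j=e^*\dot He/e^*He$. Modulo $T_y$, the vector $e$ is a multiple of $\partial/\partial z_j$. This gives (B.2).

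**The test function.** By (B.1), $V(\psi(y)|z_j|^2)=O(|z|^3)$. Moreover, for multi-indices with $|\alpha|+|\alpha'|=3$,

$$V\big(a(y)z^\alpha\bar z^{\alpha'}\big)=i\langle\nu,\alpha-\alpha'\rangle\,a(y)z^\alpha\bar z^{\alpha'}+O(|z|^4).$$

The factors $\langle\nu,\alpha-\alpha'\rangle$ are non-zero by (R2). We can therefore cancel the cubic terms, as in the first step of a Birkhoff normal form. After multiplying by $\chi$, we obtain a real function $q$, supported over $\operatorname{supp}\psi$, with

$$q=\psi(y)|z_j|^2+O(|z|^3),\qquad Vq=O(|z|^4).$$

For real $f\in C_c^\infty(O)$, let $\hat f=\operatorname{ext}(f,\Pi^\top\nabla f)$, where $\Pi$ is given by Lemma 4 with $W=T_y$. The field $V_f=J_0\nabla\hat f$ equals $Z_f$ on $M$. Since it is tangent to $M$,

$$-V\hat f=V_fF=Q^f_y(z)+O(|z|^3)$$

for a quadratic form $Q^f_y$. Define

$$u_\beta=\beta q-\hat\psi .$$

Then $u_\beta=\psi(y)(\beta|z_j|^2-1)+O(|z|+\beta|z|^3)$. Also $|\nabla u_\beta|\le C(1+\beta|z|)$ and $\beta|Vu_\beta|\le C(\beta^2|z|^4+\beta|z|^2)$. These estimates give the three norm bounds and show that $I_\beta^*u_\beta\to0$.

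**The limit.** By Taylor expansion, $I_\beta^*(\beta Vu_\beta)$ converges uniformly to a continuous function $\Gamma$ supported in $\operatorname{supp}\psi$. It remains to identify $\Gamma$. Since $V$ preserves $\pi$, for real $f\in C_c^\infty(O)$ we have

$$\begin{aligned}\int f\,\Gamma\,d\mu&=\lim_\beta\int\hat f\,\beta Vu_\beta\,d\pi=-\lim_\beta\int u_\beta\,\beta V\hat f\,d\pi\\&=\int\psi\;\mathbb E\big[(|\zeta_j|^2-1)\,Q_y^f(\zeta)\big]\,d\mu=\int\psi\,Q^f_{jj}\,d\mu .\end{aligned}$$

Let $\Phi_s$ be the flow of $V_f$. It is symplectic and preserves $M$. Write $E=d\Phi_s(y)$, so that $EJ_0E^\top=J_0$. For $y\in M$,

$$J_0\nabla^2(F\circ\Phi_s)(y)=J_0E^\top H_{\Phi_sy}E=E^{-1}J_0H_{\Phi_sy}E .$$

So the frequencies of $F\circ\Phi_s=F+sV_fF+O(s^2)$ at $y$ are $\nu_l(\Phi_sy)$. By (B.2),

$$Q^f_{jj}=Z_f\log\nu_j=-\nu_j^{-1}Z_{\nu_j}f .$$

This proves the stated limit for $\phi=f$. Both $\int\phi\,\Gamma\,d\mu$ and the claimed value are continuous on $H^1(M)$, and both depend only on $\phi$ near $\operatorname{supp}\psi$. The general case follows by density. ∎

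### B.7 Proof of Lemma 7

By Fubini's theorem, it suffices to show that a fixed $y\in M$ is regular for almost every $(J_0,D)$. Since $d$ and $n$ are even, almost every $J_0$ is invertible and satisfies (R1). Fix such a $J_0$.

The normal Hessian of $F_D$ is $H^N=(H+P_ND)|_N$. Its $k$-jet along $M$ at $y$ is a surjective affine function of $D$. So it suffices to show that almost every such jet, with $H^N(y)$ positive definite, gives a regular point.

Condition (R2) says that the eigenvalues of $P_NJ_0H^N(y)$ are distinct and that no three of them, with repetition allowed, sum to zero. This is the non-vanishing of a polynomial in $H^N(y)$. The polynomial is not identically zero. Indeed, put $P_NJ_0|_{N_y}$ in $2\times2$ block form and take $H^N(y)$ scalar on each block; this produces arbitrary frequencies. Hence (R2) holds almost everywhere.

Where (R2) holds, (B.2) shows that $H^N(y)\mapsto(\nu_1,\nu_2)$ is a submersion. This step uses $n\ge4$. The induced map on $k$-jets has a block triangular derivative with surjective diagonal blocks, so it is also a submersion. Preimages of null sets under it are null.

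Since $[Z_f,Z_g]=\pm Z_{Z_fg}$, condition (R3) holds whenever the functions

$$(Z_{\nu_1})^j\nu_2,\qquad0\le j\le k-1,$$

have independent differentials at $y$. Their Jacobian determinant is a polynomial in the $k$-jet of $(\nu_1,\nu_2)$. It remains to show that this polynomial is not identically zero.

Take any function $\nu_1$ with $d\nu_1(y)\ne0$. Choose coordinates $y_1,\dots,y_k$ centred at $y$ in which $Z_{\nu_1}=\partial_1$, and take

$$\nu_2=\mathrm{const}+\sum_{j=0}^{k-2}y_1^{\,j}\,y_{j+2}+y_1^k .$$

The differentials at $y$ are $j!\,dy_{j+2}$ for $j\le k-2$, and $k!\,dy_1$ for $j=k-1$. They are independent. ∎

## C Supporting Lemmas

**Lemma 8** ([Wei21, Theorem 1.3]). *Let $\mathcal H$ be an m-accretive operator on a complex Hilbert space. Put*

$$\Psi=\inf\big\{\|(\mathcal H-i\sigma)v\|:\ v\in\operatorname{Dom}\mathcal H,\ \|v\|=1,\ \sigma\in\mathbb R\big\}.$$

*Then $\|e^{-t\mathcal H}\|\le e^{\pi/2-t\Psi}$ for all $t\ge0$, where $\pi=3.14\ldots$*

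**Lemma 9** ([Liv04, Theorem 2.4 and Corollary 2.5]). *Let $g_t$ be a smooth contact Anosov flow on a compact connected manifold, and let $m$ be the normalized contact volume. There are $C,\gamma>0$ such that, for all $f_1,f_2\in C^1$ and $t\ge0$,*

$$\big|m(f_1\cdot f_2\circ g_t)-m(f_1)\,m(f_2)\big|\le Ce^{-\gamma t}\|f_1\|_{C^1}\|f_2\|_{C^1}.$$

**Lemma 10.** *Consider a closed connected oriented manifold of dimension $1\le k<d$. Its full embeddings into $\mathbb R^d$ are open and dense among all embeddings, in the $C^\infty$ topology. The image of every embedding is the valley of an objective satisfying Assumptions 1–3.*

*Proof.* Fullness says that the tangent $k$-vectors span $\Lambda^k\mathbb R^d$, which is an open condition. For density, fix $\binom dk$ distinct points. The determinant of the tangent $k$-vectors at these points is a non-zero polynomial in the differentials of the embedding there. These differentials can be perturbed independently, so an arbitrarily small perturbation makes the determinant non-zero.

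For the second claim, take $F=\operatorname{dist}(\cdot,M)^2$ on a neighbourhood of a thin closed tube around $M$. Take $F=|x|^2$ near the boundary of a large ball and outside it. On the compact region $\mathcal W$ between the tube and the sphere, extend $F$ as a Morse function with interior values strictly between its two boundary values.

Every component of $\mathcal W$ meets the boundary $\partial_-\mathcal W$ of the tube, so $H_0(\mathcal W,\partial_-\mathcal W)=0$. Under this condition, the critical points of index $0$ can be cancelled against critical points of index $1$ without changing the function near $\partial\mathcal W$ [Mil65, Sections 4–5 and Theorem 8.1]. The resulting function satisfies Assumptions 1–3. ∎
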